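# A PROOF WITHOUT DUALITY OF THE CONDITION NUMBER THEOREM FOR MULTIFOLD CONIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a finite-dimensional system $A_1y\in K_1,\dots,A_ry\in K_r$, where each $K_j$ is a regular closed convex cone in a space with a compatible norm. Cheung, Cucker, and Peña showed that its weighted distance to ill-posedness is the modulus of its best conditioned value. We give a short proof of this theorem that uses no duality, minimax, or separation theorem and does not distinguish feasible from infeasible systems. If the norm on the variables is differentiable at a best conditioned point, one difference quotient produces a nearest ill-posed system. Arbitrary norms follow by an elementary approximation. We also recover the version with rigid blocks, for systems that are not ill-posed.

**Key words.** condition numbers, conic systems, distance to ill-posedness

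**AMS subject classifications.** Primary, 90C25; Secondary, 90C31

## 1. Introduction.

**1.1. Multifold systems and the distance to ill-posedness.** Let $Y,X_1,\dots,X_r$ be nonzero finite-dimensional real normed spaces. For each $j$ let $K_j\subseteq X_j$ be a closed convex cone that is *regular*, that is, pointed and with nonempty interior. Put $X=X_1\times\cdots\times X_r$ and $K=K_1\times\cdots\times K_r$. A linear map $A=(A_1,\dots,A_r)\in L(Y,X)$ defines the *multifold conic system*

$$A_jy\in K_j,\qquad j=1,\dots,r. \tag{1.1}$$

A *strict solution* is a point $y$ with $Ay\in\mathsf{int}(K)$. Let $\mathcal D$ be the set of maps that have one. The *ill-posed* maps are those in the boundary $\Sigma:=\partial\mathcal D$. It will matter that $\Sigma$ does not depend on any choice of norms.

Renegar [13] measured the condition of a conic system by its distance to ill-posedness. For linear inequalities, Cheung and Cucker [3], building on Goffin [6], identified a rowwise version of this distance with the modulus of a maxmin margin. Cheung, Cucker, and Peña [4] extended the identity to (1.1). As they point out, the unweighted case also follows from results of Freund and Vera [5], and Cánovas et al. [2] proved a version for infinitely many linear inequalities.

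The substance of the identity is the construction of a nearby ill-posed map. In [4] there are two constructions. The infeasible case uses the Hahn–Banach theorem. The feasible case recasts the margin as a convex program, computes its Lagrangian dual, invokes strong duality under Slater's condition, and builds a perturbation from a dual optimum.

Related treatments also pass through a dual problem. Lewis [7] uses adjoints of convex processes and a separation argument. Amelunxen and Lotz [1], for Euclidean norms, work with a primal and a dual restricted singular value. Peña and Roshchina [10, 11] handle strictly feasible systems by convex duality and the minimax theorem. For linear inequalities, Ramdas and Peña [12] describe a positive margin by the minimax theorem and a negative one by separation.

In this paper one construction serves both cases, and no dual problem appears. The proof uses only compactness, the triangle inequality, and elementary differentiation. No result from the works above is assumed.

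**1.2. Statement of the main results.** Fix $e_j\in\mathsf{int}(K_j)$ and define

$$\lambda^j_{\min}(x_j):=\max\{t\in\mathbb R: x_j-te_j\in K_j\},\qquad x_j\in X_j.$$

Throughout we assume the *norm compatibility condition* of [4]:

$$\|e_j\|=1\quad\text{and}\quad e_j+d\in K_j\ \text{ whenever }\|d\|\le1,\qquad j=1,\dots,r. \tag{NC}$$

The norm on $Y$ is arbitrary, and $L(Y,X_j)$ carries the operator norm. For weights $\alpha\in(0,\infty)^r$, the *best conditioned value* of $A$ is

$$\overline v_{A,\alpha}:=\max_{y\ne0}\ \min_{j=1,\dots,r}\frac{\lambda^j_{\min}(A_jy)}{\alpha_j\|y\|}.$$

A maximizer is called a *best conditioned point*. The following two statements are Theorems 1.1 and 1.2 of [4]. We prove them in section 3.

**THEOREM 1.1.** *Under* (NC), *for every $A\in L(Y,X)$ and $\alpha\in(0,\infty)^r$,*

$$|\overline v_{A,\alpha}|=\min_{\widetilde A\in\Sigma}\ \max_{j=1,\dots,r}\frac{\|A_j-\widetilde A_j\|}{\alpha_j}. \tag{1.2}$$

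For the second statement, partition $\{1,\dots,r\}$ into a set $B\neq\emptyset$ of blocks that may be perturbed and a set $N$ of *rigid* blocks. A subscript $B$ or $N$ selects the corresponding blocks. Put

$$w:=\max_{\substack{A_Ny\in K_N\\ y\ne0}}\ \min_{j\in B}\frac{\lambda^j_{\min}(A_jy)}{\alpha_j\|y\|},\qquad 
\rho:=\min_{\substack{\widetilde A\in\Sigma\\ \widetilde A_N=A_N}}\ \max_{j\in B}\frac{\|A_j-\widetilde A_j\|}{\alpha_j},$$

with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$.

**THEOREM 1.2.** *Under* (NC), *if $A\notin\Sigma$, then $|w|=\rho$ in $[0,+\infty]$. Moreover, as $\alpha_N\downarrow0$ with $\alpha_B$ fixed, the left side of* (1.2) *tends to $|w|$ and the right side tends to $\rho$.*

**1.3. Geometric interpretation of the proof.** Write $v=\overline v_{A,\alpha}$ and let $\overline y$ be a best conditioned point of norm one. The function $f(y)=\min_j\lambda^j_{\min}(A_jy)/\alpha_j$ is concave. Its graph lies below that of $v\|\cdot\|$ and touches it at $\overline y$.

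Suppose that the norm has a derivative $\ell$ at $\overline y$. The upper graph then has a tangent hyperplane there, namely the graph of $v\ell$. Concavity forces $f$ to lie below this hyperplane everywhere, whatever the sign of $v$. The perturbation

$$\widetilde A_jy:=A_jy-\alpha_j\,v\,\ell(y)\,e_j,\qquad j=1,\dots,r, \tag{1.3}$$

replaces $f$ by $f-v\ell$, whose maximum on the unit sphere is zero. This says that $\widetilde A$ is ill-posed. If the unit ball of $Y$ has corners, we round them slightly, which leaves $\Sigma$ unchanged.

Several ingredients are borrowed. Rank-one perturbations of conic systems were developed by Peña [9]. Up to a small overshoot, (1.3) is the perturbation used in [4] for $v<0$, with $\ell$ any norming functional at $\overline y$. The Lipschitz bound in Proposition 3.1 and the plan of obtaining Theorem 1.2 as a limit also come from [4]. The rounding is Moreau's regularization [8] of the squared norm. The tangency argument is the usual first-order optimality condition; for $v>0$ it takes the place of the Hahn–Banach sandwich theorem.

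The contribution here is the observation that (1.3) works for both signs once $\ell$ is a derivative, and that this case implies the whole theorem.

## 2. Smooth norms and examples.

This section absorbs the blocks and weights into the notation, constructs the rounded norm, and illustrates (1.3).

**2.1. One cone and one norm.** For $x\in X$ put

$$e:=(\alpha_1e_1,\dots,\alpha_re_r),\qquad \|x\|:=\max_j\frac{\|x_j\|}{\alpha_j},\qquad \lambda(x):=\min_j\frac{\lambda^j_{\min}(x_j)}{\alpha_j}.$$

Then $\|e\|=1$, and the operator norm on $L(Y,X)$ is $\|A\|=\max_j\|A_j\|/\alpha_j$.

The set $\{t:x_j-te_j\in K_j\}$ is closed. It is nonempty and closed downward because $e_j\in\mathsf{int}(K_j)$, and it is bounded above because $-e_j\notin K_j$. It therefore equals $(-\infty,\lambda^j_{\min}(x_j)]$, and so

$$x-te\in K\iff t\le\lambda(x). \tag{2.1}$$

**LEMMA 2.1.** *For $x,x'\in X$, $t\in\mathbb R$, and $s\ge0$,*

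(i) $\lambda(x+te)=\lambda(x)+t$, $\ \lambda(sx)=s\lambda(x)$, *and* $\lambda(x+x')\ge\lambda(x)+\lambda(x')$;

(ii) $|\lambda(x)-\lambda(x')|\le\|x-x'\|$;

(iii) $x\in\mathsf{int}(K)$ *if and only if* $\lambda(x)>0$.

*Proof.* Part (i) follows from (2.1), since $K$ is a convex cone. By (NC), $d+\|d\|e\in K$ for all $d\in X$, that is, $\lambda(d)\ge-\|d\|$. Hence $\lambda(x)\ge\lambda(x')-\|x-x'\|$ by (i), and (ii) follows by symmetry. If $x\in\mathsf{int}(K)$, then $x-te\in K$ for some $t>0$, so $\lambda(x)>0$. Conversely, $\{\lambda>0\}$ is an open subset of $K$. ∎

In this notation Theorem 1.1 reads

$$|v(A)|=\mathsf{dist}(A,\Sigma),\qquad\text{where}\quad v(A):=\overline v_{A,\alpha}=\max_{\|y\|=1}\lambda(Ay).$$

**2.2. Rounding a norm.** The next fact is classical. We include its proof to keep the argument self-contained.

**LEMMA 2.2.** *For every $\epsilon>0$ there is a norm $p$ on $Y$, differentiable on $Y\setminus\{0\}$, such that $p(y)\le\|y\|\le(1+\epsilon)p(y)$ for all $y$.*

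*Proof.* Take a Euclidean norm $\|\cdot\|_2$ on $Y$, scaled so that $\|\cdot\|\le\epsilon\|\cdot\|_2$, and set

$$p(y):=\min_{z\in Y}\sqrt{\|z\|^2+\|y-z\|_2^2}.$$

This is the quotient of a norm on $Y\times Y$ under the map $(z,z')\mapsto z+z'$, so it is a norm. The choice $z=y$ gives $p(y)\le\|y\|$. For a minimizing $z$ we have $\|y\|\le\|z\|+\epsilon\|y-z\|_2\le(1+\epsilon)p(y)$.

Now fix $y\neq0$ and a minimizing $z$. The function $q(h):=\sqrt{\|z\|^2+\|y+h-z\|_2^2}$ is differentiable at $0$, since $q(0)=p(y)>0$. From $p(y\pm h)\le q(\pm h)$ and $2p(y)\le p(y+h)+p(y-h)$ we get

$$2p(y)-q(-h)\le p(y+h)\le q(h).$$

Both bounds equal $p(y)+q'(0)h+o(\|h\|)$, so $p$ is differentiable at $y$. ∎

**2.3. Two examples.** Neither example is needed for the proofs.

*Example* 1 (Euclidean variables). If $Y$ is Euclidean, no rounding is required and $\ell=\langle\overline y,\cdot\rangle$. For inequalities $\langle a_j,y\rangle\ge0$ with $\|a_j\|=\alpha_j=1$, formula (1.3) becomes $\widetilde a_j=a_j-v\overline y$. Feasible or not, the system reaches a nearest ill-posed one when all its rows are translated by this one vector.

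*Example* 2 (a corner). Let $Y=(\mathbb R^2,\|\cdot\|_\infty)$, $r=1$, $K=\mathbb R_+$, $e_1=\alpha_1=1$, and $Ay=y_1+y_2$. Then $v=2$ and $\overline y=(1,1)$. The norming functionals at $\overline y$ are $\ell(y)=sy_1+(1-s)y_2$ with $0\le s\le1$. They give $\widetilde Ay=(1-2s)(y_1-y_2)$, which is ill-posed only for $s=1/2$. Thus an arbitrary norming functional cannot replace the derivative in (1.3).

## 3. Proof of the main results.

Proposition 3.1 bounds the distance from below. Proposition 3.2 constructs the ill-posed map.

**PROPOSITION 3.1.** *We have $\Sigma=\{A:v(A)=0\}$, and $|v(A)|\le\mathsf{dist}(A,\Sigma)$ for every $A$.*

*Proof.* Lemma 2.1 gives $\mathcal D=\{A:v(A)>0\}$ and

$$|v(A)-v(\widetilde A)|\le\|A-\widetilde A\|. \tag{3.1}$$

Hence $v$ vanishes on $\Sigma=\partial\mathcal D$. Conversely, let $v(A)=0$ be attained at $\overline y$, and take any linear functional $u$ with $u(\overline y)=1$. Then $A\notin\mathcal D$, whereas $\overline y$ is a strict solution for $A+t\,u(\cdot)e$ whenever $t>0$. So $A\in\Sigma$. The inequality is now (3.1) with $\widetilde A\in\Sigma$. ∎

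In particular, the closed set $\Sigma$ contains $0$, so the distance to it is attained.

**PROPOSITION 3.2.** *Let $v=v(A)$ be attained at a unit vector $\overline y$ at which the norm of $Y$ has a derivative $\ell$. Then $\widetilde A:=A-v\,\ell(\cdot)e$ belongs to $\Sigma$, and $\|A-\widetilde A\|=|v|$.*

*Proof.* The linear functional $\ell$ is given by

$$\ell(y)=\lim_{t\downarrow0}\frac{\|\overline y+ty\|-1}{t}.$$

Thus $|\ell(y)|\le\|y\|$ and $\ell(\overline y)=1$, which gives $\|A-\widetilde A\|=|v|$. For $y\in Y$ and $t>0$, Lemma 2.1(i) and the definition of $v$ yield

$$v+t\lambda(Ay)\ \le\ \lambda\big(A(\overline y+ty)\big)\ \le\ v\,\|\overline y+ty\|.$$

Subtract $v$, divide by $t$, and let $t\downarrow0$ to obtain $\lambda(Ay)\le v\ell(y)$. Therefore

$$\lambda(\widetilde Ay)=\lambda(Ay)-v\ell(y)\le0\qquad\text{for all }y,$$

with equality at $\overline y$. Hence $v(\widetilde A)=0$, that is, $\widetilde A\in\Sigma$. ∎

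*Proof of Theorem* 1.1. Given $\epsilon>0$, take $p$ from Lemma 2.2 and put $v_p:=\max_{y\ne0}\lambda(Ay)/p(y)$. Each quotient here is $\lambda(Ay)/\|y\|$ multiplied by a number in $[1,1+\epsilon]$. So all of them are at most $(1+\epsilon)|v(A)|$, and the one at a best conditioned point is at least $-(1+\epsilon)|v(A)|$. Thus $|v_p|\le(1+\epsilon)|v(A)|$.

Replacing the norm of $Y$ by $p$ affects neither $\Sigma$ nor (NC). Proposition 3.2, applied to $(Y,p)$, therefore gives $\widetilde A\in\Sigma$ with

$$\|(A-\widetilde A)y\|\le|v_p|\,p(y)\le(1+\epsilon)\,|v(A)|\,\|y\|\qquad\text{for all }y.$$

Letting $\epsilon\downarrow0$ shows that $\mathsf{dist}(A,\Sigma)\le|v(A)|$. Proposition 3.1 gives the opposite inequality. ∎

We turn to rigid blocks. Both limits in Theorem 1.2 come from the standard compactness argument for penalty methods, in the following form. All limits in $\alpha$ are taken as $\alpha_N\downarrow0$ with $\alpha_B$ fixed.

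**LEMMA 3.3.** *Let $g_1,\dots,g_r$ be continuous real functions on a nonempty metric space $Z$, and suppose that $\{z:\max_jg_j(z)\le c\}$ is compact for every real $c$. Put*

$$m(\alpha):=\min_{z\in Z}\ \max_{j=1,\dots,r}\frac{g_j(z)}{\alpha_j},\qquad m_0:=\min_{\substack{z\in Z\\ g_j(z)\le0\ (j\in N)}}\ \max_{j\in B}\frac{g_j(z)}{\alpha_j}.$$

*Then $m(\alpha)\le\max\{m_0,0\}$ for all positive $\alpha_N$, and $\liminf m(\alpha)\ge m_0$. In particular, $m(\alpha)\to m_0$ if $m_0\in[0,+\infty]$.*

*Proof.* By compactness, each minimum is attained when its domain is nonempty. The first inequality is trivial if $m_0=+\infty$. Otherwise it follows by evaluating at a point attaining $m_0$.

For the second, let $c$ be a real number exceeding $\liminf m(\alpha)$. There are weights $\alpha^k$, with $\alpha^k_B=\alpha_B$ and $\alpha_N^k\to0$, and points $z_k$ such that $g_j(z_k)\le c\,\alpha_j^k$ for all $j$. These points lie in a compact set. A cluster point $z$ satisfies $g_j(z)\le0$ for $j\in N$ and $g_j(z)\le c\,\alpha_j$ for $j\in B$. Hence $m_0\le c$. ∎

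*Proof of Theorem* 1.2. Apply Lemma 3.3 with $Z=\Sigma$ and $g_j(\widetilde A)=\|A_j-\widetilde A_j\|$. Here $m_0=\rho\ge0$, so the right side of (1.2) tends to $\rho$.

Next apply it on the unit sphere of $Y$ with $g_j(y)=-\lambda^j_{\min}(A_jy)$, which is continuous by Lemma 2.1(ii) for a single block. Now $m(\alpha)=-\overline v_{A,\alpha}$ and $m_0=-w$. If $w\le0$, including $w=-\infty$, we get $\overline v_{A,\alpha}\to w$.

If $w>0$, the lemma gives $\limsup\overline v_{A,\alpha}\le w$ and $\overline v_{A,\alpha}\ge0$. Since $A\notin\Sigma$, the last inequality is strict, so there is a strict solution $y^\circ$. Let $\overline y$ attain $w$. Then $A\overline y\in K$, so $y_t:=\overline y+ty^\circ$ is a strict solution, and in particular nonzero, for every $t>0$. At $y_t$ the quotients with $j\in N$ in the definition of $\overline v_{A,\alpha}$ tend to $+\infty$. Consequently,

$$\liminf\ \overline v_{A,\alpha}\ \ge\ \min_{j\in B}\frac{\lambda^j_{\min}(A_jy_t)}{\alpha_j\|y_t\|}.$$

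The right side tends to $w$ as $t\downarrow0$, so again $\overline v_{A,\alpha}\to w$.

The left side of (1.2) thus tends to $|w|$. Passing to the limit in (1.2) gives $|w|=\rho$. ∎

## REFERENCES

[1] D. Amelunxen and M. Lotz, *Gordon's inequality and condition numbers in conic optimization*, preprint, arXiv:1408.3016, 2014.

[2] M. J. Cánovas, M. A. López, J. Parra, and F. J. Toledo, *Distance to ill-posedness and the consistency value of linear semi-infinite inequality systems*, Math. Program., 103 (2005), pp. 95–126.

[3] D. Cheung and F. Cucker, *A new condition number for linear programming*, Math. Program., 91 (2001), pp. 163–174.

[4] D. Cheung, F. Cucker, and J. Peña, *A condition number for multifold conic systems*, SIAM J. Optim., 19 (2008), pp. 261–280.

[5] R. M. Freund and J. R. Vera, *Some characterizations and properties of the "distance to ill-posedness" and the condition measure of a conic linear system*, Math. Program., 86 (1999), pp. 225–260.

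[6] J.-L. Goffin, *The relaxation method for solving systems of linear inequalities*, Math. Oper. Res., 5 (1980), pp. 388–414.

[7] A. S. Lewis, *The structured distance to ill-posedness for conic systems*, Math. Oper. Res., 29 (2004), pp. 776–785.

[8] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965), pp. 273–299.

[9] J. Peña, *Understanding the geometry of infeasible perturbations of a conic linear system*, SIAM J. Optim., 10 (2000), pp. 534–550.

[10] J. Peña and V. Roshchina, *On the Grassmann condition number*, preprint, arXiv:1604.04637, 2016.

[11] J. Peña and V. Roshchina, *A data-independent distance to infeasibility for linear conic systems*, arXiv:1805.09494, 2018, revised 2020.

[12] A. Ramdas and J. Peña, *Towards a deeper geometric, analytic and algorithmic understanding of margins*, arXiv:1406.5311, 2014.

[13] J. Renegar, *Linear programming, complexity theory and elementary functional analysis*, Math. Program., 70 (1995), pp. 279–351.
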